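# A Short Proof of the Limit Theorem for DEA Estimators of Directional Distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Simar, Vanhems and Wilson (2011) state that the variable-returns DEA estimator of a directional distance, with $p$ inputs and $q$ outputs, converges at rate $n^{2/(p+q+1)}$ to a non-degenerate limit with finite mean and variance. This paper gives a short, self-contained proof. The production set is assumed closed, convex and strongly disposable. At the frontier point of interest, the distance function is assumed twice continuously differentiable, the density positive and continuous relative to the production set, and the Gaussian curvature non-zero. The curvature condition is absent from the original statement but is necessary: without it, the limit is zero. The proof writes down the probability that a given set of observations solves the linear program, takes a pointwise limit, and checks that this limit integrates to one. It needs no localization theorem, preliminary rate or Poisson approximation. It also gives convergence in total variation and an explicit limit law.

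**Keywords:** Data envelopment analysis, directional distances, limiting distribution, random convex hulls.

***JEL* Classification:** C13, C14

## 1 Introduction

Data envelopment analysis (DEA), which goes back to Farrell (1957) and Charnes et al. (1978), estimates a production set by the smallest convex, strongly disposable set containing the data. The directional distance of Chambers et al. (1998) measures how far a unit can move in a chosen direction before leaving the production set. The main theorem of Simar, Vanhems and Wilson (2011, Theorem 4.1; hereafter SVW) concerns the DEA estimator of this distance. It asserts that the estimation error, multiplied by $n^{2/(p+q+1)}$, has a non-degenerate limiting distribution with finite mean and variance.

Gijbels et al. (1999) found the limit for one input and one output. In higher dimensions, Jeong and Park (2006) approximate the rescaled data by a uniform sample under a paraboloid; see also Jeong (2004). Kneip et al. (2008) first prove that the estimator is determined by observations near one frontier point, and then analyze those observations. SVW sketch a reduction of the directional problem to that work. In stochastic geometry, Calka et al. (2013) obtain a functional limit for Poisson samples in a ball through a limiting hull process. Each of these multivariate approaches has to control a random hull and compare it with another one.

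This paper avoids that comparison. Fix $p+q$ points whose simplex is crossed by the line along which distance is measured. If the hyperplane through them has the right orientation and cuts off no other observation, these points determine the estimate. The probability of this event is elementary, and so is its limit. Integrating over the points gives a *lower* bound on the limiting probability of every event involving the estimator. A direct calculation shows that the lower bound has total mass one, so it is the limit. Distant observations, very large facets and infeasible programs never have to be estimated, because no probability is left for them.

The statement in SVW needs one correction. Their listed assumptions allow the curvature of the frontier to vanish, and the limit is then degenerate, even for a strictly convex production set. Theorem 4.1 below covers both cases. Under the assumptions of SVW, in the local form given in Section 3, their conclusion holds if and only if the Gaussian curvature is non-zero at the point concerned.

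The ingredients have earlier sources. Summing over candidate facets is the method of Rényi and Sulanke (1963) and Efron (1965). Summing over the bases of a linear program to find a sampling density was used by Koenker and Bassett (1978) for regression quantiles and by Smith (1994) for regression with a boundary; see also Knight (2001). The passage to the limit is the argument of Scheffé (1947), and the parabolic rescaling is as in Jeong and Park (2006). The change of variables in Lemma 4.3, and the resulting gamma radius and weighted simplex, have close counterparts in the description of $\beta$-Delaunay cells by Gusakova et al. (2022, Theorem 4.5, with $\beta=0$). The contribution here is to combine these ideas so that the normalizing integral replaces the localization argument. None of the results just cited is used in the proof.

Section 2 fixes notation, and Section 3 describes the model and the estimator. Section 4 contains the theorem and its complete proof. Section 5 gives three examples, and Section 6 concludes.

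## 2 Directional Distance Functions

Let $r=p+q$ with $p,q\ge 1$, and write $w=(x,y)\in\mathbb R^r$ for a vector of inputs and outputs, of any sign. Let $K=\mathbb R^p_+\times\mathbb R^q_-$. A production set $\Psi\subset\mathbb R^r$ is *strongly disposable* if $\Psi+K=\Psi$.

Fix a direction $d_0=(-d_x,d_y)\neq0$ with $d_x,d_y\ge0$. Zero components are allowed, so the input and output orientations are included. The directional distance is

$$\delta(w)=\sup\{s\in\mathbb R\mid w+sd_0\in\Psi\},$$

with $\sup\varnothing=-\infty$. Suppose $\Psi$ is closed, convex and strongly disposable. Then $\delta$ is concave and, because $-d_0\in K$,

$$\delta(w+sd_0)=\delta(w)-s,\qquad \Psi=\{w\mid\delta(w)\ge0\}. \tag{2.1}$$

## 3 Non-parametric Estimation of Directional Distances

### 3.1 The Model

Fix a point $w_0\in\Psi$.

**Assumption 3.1.** *$\Psi$ is closed, convex and strongly disposable.*

**Assumption 3.2.** *$\delta$ is finite and twice continuously differentiable in a neighborhood of $w_0$.*

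Let $w_*=w_0+\delta(w_0)d_0$ be the projection of $w_0$ onto the frontier.

**Assumption 3.3.** *The observations $W_1,\dots,W_n$ are independent, with a common density $f$ that vanishes outside $\Psi$. The restriction of $f$ to $\Psi$ is continuous at $w_*$, and $f(w_*)>0$.*

Assumption 3.1 collects Assumptions 3.1–3.3 of SVW, and Assumption 3.2 is their Assumption 3.6 at a single point and direction. Assumption 3.3 is the local form of their Assumptions 3.4–3.5, without compactness of the support. It makes explicit that the support contains all points of $\Psi$ near $w_*$. SVW leave this implicit, but Section 5 shows that the conclusion can fail without it.

By (2.1), $\nabla\delta(w_0)'d_0=-1$. Let $A$ be an $r\times(r-1)$ matrix whose columns span the tangent space $\{w\mid\nabla\delta(w_0)'w=0\}$. Then $(A\;\;d_0)$ is invertible. Put

$$H=-\tfrac12A'\,\nabla^2\delta(w_0)\,A,\qquad J=|\det(A\;\;d_0)|.$$

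The matrix $H$ is positive semidefinite. It is non-singular exactly when the frontier has non-zero Gaussian curvature at $w_*$. In that case define

$$\lambda=\frac{Jf(w_*)}{\sqrt{\det H}}.$$

Replacing $A$ by $AC$, with $C$ invertible, replaces $H$ by $C'HC$ and $J$ by $J|\det C|$. Hence neither the rank of $H$ nor $\lambda$ depends on the choice of $A$.

### 3.2 The Estimator

The variable-returns DEA estimators of $\Psi$ and $\delta(w_0)$ are

$$\widehat\Psi=\operatorname{conv}\{W_1,\dots,W_n\}+K,\qquad \widehat\delta=\sup\{s\mid w_0+sd_0\in\widehat\Psi\}.$$

These are (3.3) and (3.5) of SVW. Almost surely $\widehat\Psi\subset\Psi$, so the scaled error

$$T_n=n^{2/(r+1)}\big(\delta(w_0)-\widehat\delta\big)$$

takes values in $[0,\infty]$.

## 4 Asymptotic Distribution Theory

Let $h=n^{-1/(r+1)}$, and introduce coordinates $(z,u)\in\mathbb R^{r-1}\times\mathbb R$ by

$$w=w_*+hAz-h^2u\,d_0 .$$

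This affine map has Jacobian $h^{r+1}J=J/n$. In the new coordinates, write $(Z_i,U_i)$ for the observations, $P_n$ for their common law and $f_n$ for its density. Write $\Psi_n$ and $\widehat\Psi_n$ for the images of $\Psi$ and $\widehat\Psi$, and $K_n$ for the image of $K$ under the linear part of the coordinate change. Then

$$T_n=\inf\{u\mid(0,u)\in\widehat\Psi_n\},\qquad \widehat\Psi_n=\operatorname{conv}\{(Z_i,U_i)\}_{i=1}^n+K_n. \tag{4.1}$$

By (2.1), $\Psi_n=\{u\ge g_n(z)\}$, where $g_n(z)=h^{-2}[\delta(w_0)-\delta(w_0+hAz)]$. In particular, $\Psi_n$ contains the origin. Taylor's formula gives

$$g_n(z)\to z'Hz\quad\text{uniformly on bounded sets.} \tag{4.2}$$

Assumption 3.3 then gives

$$nf_n(z,u)=Jf(w_*+hAz-h^2ud_0)\to Jf(w_*)\,\mathbf 1\{u>z'Hz\}\quad\text{if }u\ne z'Hz. \tag{4.3}$$

It also shows that, on any bounded set, the functions $nf_n$ are uniformly bounded for large $n$.

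To describe the limit, let $\mathbb B$ be the open unit ball of $\mathbb R^{r-1}$ and $\kappa$ its volume. For $b=(b_1,\dots,b_r)$ with $b_j\in\mathbb R^{r-1}$, let $S(b)$ be the interior of the convex hull of the $b_j$. Let $D(b)$ be the absolute determinant of the matrix with rows $(1,b_j')$, so that $S(b)$ has volume $D(b)/(r-1)!$.

Draw $b\in\mathbb B^r$ with density proportional to $D(b)^2$, and then draw $V$ uniformly from $S(b)$. Independently, let $G$ have the gamma distribution with shape $r$ and scale $1$.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold.*

*(i) If $H$ is non-singular, then*

$$n^{2/(p+q+1)}\big(\widehat\delta-\delta(w_0)\big)\xrightarrow{\ \mathcal L\ }Q=-\Big(\frac Gc\Big)^{2/(r+1)}\big(1-\|V\|^2\big),\qquad c=\frac{2\lambda\kappa}{r+1},$$

*and the convergence holds in total variation. The variable $Q$ has a density and finite moments of all orders. In particular, it is non-degenerate, with finite mean and finite, positive variance.*

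*(ii) If $H$ is singular, then $n^{2/(p+q+1)}\big(\widehat\delta-\delta(w_0)\big)\to0$ in probability.*

Until the proof of (ii), suppose that $H$ is non-singular. Replacing $A$ by $AH^{-1/2}$, we may take $H=I$, so that $\lambda=Jf(w_*)$.

Let $\mathcal S$ be the set of $r$-tuples $\xi=((z_1,u_1),\dots,(z_r,u_r))$ such that

$$u_j>\|z_j\|^2\ \text{ for all } j,\qquad 0\in S(z_1,\dots,z_r).$$

For $\xi\in\mathcal S$, let $\ell(z)=t+a'z$ be the affine function with $\ell(z_j)=u_j$ for all $j$. There are weights $\omega_j>0$, summing to one, with $\sum\omega_jz_j=0$. Therefore

$$t=t(\xi)=\sum_j\omega_ju_j>0. \tag{4.4}$$

Define the half-space below $\xi$ and its limiting mass by

$$L_\xi=\{u\le\ell(z)\},\qquad \Lambda(\xi)=\lambda\int\big(\ell(z)-\|z\|^2\big)_+\,dz .$$

Finally, let $\mathcal S_n$ consist of those $\xi\in\mathcal S$ for which $u\ge a'z$ throughout $K_n$. These are the sign constraints of the dual linear program.

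**Lemma 4.1.** *Fix $\xi\in\mathcal S$. Then $\xi\in\mathcal S_n$ for all large $n$, and $nP_n(L_\xi)\to\Lambda(\xi)$.*

*Proof.* Choose $R>0$ such that $\|z\|^2>\ell(z)$ whenever $\|z\|\ge R$. By (4.2), for large $n$ the cap $\Psi_n\cap L_\xi$ does not meet the cylinder $\|z\|=R$. The cap is convex and contains the origin, so it lies inside that cylinder. By (4.2) again, for large $n$ it lies in the fixed bounded set $\{\|z\|\le R,\ -1\le u\le\ell(z)\}$. The limit of $nP_n(L_\xi)$ now follows from (4.3) and bounded convergence.

If some $(z,u)\in K_n$ had $u<a'z$, the ray from the origin through $(z,u)$ would lie in $L_\xi$. By strong disposability it would also lie in $\Psi_n$. This is impossible once the cap is bounded. ∎

Call a set $M\subset\{1,\dots,n\}$ of $r$ indices a *basis* if $\xi=((Z_i,U_i))_{i\in M}$ belongs to $\mathcal S_n$ and no other observation lies in $L_\xi$.

**Lemma 4.2.** *There is at most one basis. If there is one, with points $\xi$, then $T_n=t(\xi)$.*

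*Proof.* Let $M$ be a basis. The half-space $\{u\ge\ell(z)\}$ contains every observation and is stable under addition of $K_n$. It therefore contains $\widehat\Psi_n$, and (4.1) gives $T_n\ge t(\xi)$. By (4.4), the point $(0,t(\xi))$ is a convex combination of observations, so equality holds.

Suppose $\widetilde M\ne M$ is another basis, with weights $\widetilde\omega_i>0$. Then $U_i>\ell(Z_i)$ for $i\in\widetilde M\setminus M$, which gives the contradiction

$$T_n=\sum_{i\in\widetilde M}\widetilde\omega_iU_i>\sum_{i\in\widetilde M}\widetilde\omega_i\,\ell(Z_i)=\ell(0)=T_n. \qquad ∎$$

**Lemma 4.3.** *The function $\pi(\xi)=\lambda^re^{-\Lambda(\xi)}/r!$ is a probability density on $\mathcal S$. Under this density, $t(\xi)$ has the law of $-Q$.*

*Proof.* Complete the square:

$$\ell(z)-\|z\|^2=\rho^2-\|z-m\|^2,\qquad a=2m,\quad t=\rho^2-\|m\|^2,\quad\rho>0.$$

Since $\int_{\mathbb B}\|z\|^2dz=\kappa(r-1)/(r+1)$, we have $\Lambda(\xi)=c\rho^{r+1}$. Now put $m=-\rho v$ and $z_j=\rho(b_j-v)$. The conditions defining $\mathcal S$ become $b\in\mathbb B^r$ and $v\in S(b)$, with $\rho>0$ unrestricted, and

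$$t=\rho^2(1-\|v\|^2).$$

The Jacobians of the three successive substitutions are

$$du_1\cdots du_r=D(z_1,\dots,z_r)\,dt\,da,\qquad dt\,da=2^r\rho\,d\rho\,dm,\qquad dm\,dz_1\cdots dz_r=\rho^{r^2-1}\,dv\,db.$$

Also $D(z_1,\dots,z_r)=\rho^{r-1}D(b)$. Hence

$$\pi(\xi)\,d\xi=\frac{(2\lambda)^r}{r!}\,\Big[\rho^{r(r+1)-1}e^{-c\rho^{r+1}}d\rho\Big]\,\Big[D(b)\,\mathbf 1\{v\in S(b)\}\,dv\,db\Big]. \tag{4.5}$$

The first bracket integrates to $(r-1)!/((r+1)c^r)$. The second integrates to $\int_{\mathbb B^r}D(b)^2db/(r-1)!$.

On $\mathbb B$, the constant function $1$ and the $r-1$ coordinate functions are orthogonal, with squared norms $\kappa$ and $\kappa/(r+1)$ respectively. Expand $D(b)^2$ as a sum over pairs of permutations. Only the $r!$ pairs of equal permutations survive integration, so

$$\int_{\mathbb B^r}D(b)^2\,db=\frac{r!\,\kappa^r}{(r+1)^{r-1}}.$$

The total mass of (4.5) is therefore $\big(2\lambda\kappa/((r+1)c)\big)^r=1$. The product form of (4.5) shows that $(c\rho^{r+1},v)$ has the law of $(G,V)$, which proves the second claim. ∎

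*Proof of Theorem 4.1(i).* The events "$M$ is a basis" are disjoint by Lemma 4.2, and there are $\binom nr$ of them. Hence, for every Borel set $B\subset\mathbb R$,

$$\Pr(T_n\in B)\ \ge\ \int_{\mathcal S}\mathbf 1\{t(\xi)\in B\}\,\pi_n(\xi)\,d\xi,$$

where

$$\pi_n(\xi)=\binom nr\,\mathbf 1\{\xi\in\mathcal S_n\}\,\big(1-P_n(L_\xi)\big)^{n-r}\prod_{j=1}^rf_n(z_j,u_j).$$

By Lemma 4.1 and (4.3), $\pi_n(\xi)\to\pi(\xi)$ for every $\xi\in\mathcal S$. Since $0\le(\pi-\pi_n)_+\le\pi$, dominated convergence gives $\varepsilon_n:=\int_{\mathcal S}(\pi-\pi_n)_+\to0$. By Lemma 4.3,

$$\Pr(T_n\in B)\ \ge\ \Pr(-Q\in B)-\varepsilon_n .$$

Applying this to $\mathbb R\setminus B$ as well, we obtain

$$\sup_B\big|\Pr(T_n\in B)-\Pr(-Q\in B)\big|\le\varepsilon_n\to0.$$

All moments of $Q$ are finite because $|Q|\le(G/c)^{2/(r+1)}$. It has a density because $G$ has one and the independent factor $1-\|V\|^2$ is positive. ∎

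*Proof of Theorem 4.1(ii).* Choose $A$ so that $H$ is diagonal; one diagonal entry is then zero. Fix $s>0$. For each open orthant $O$ of $\mathbb R^{r-1}$, the set $\{z\in O,\ z'Hz<u<s\}$ has infinite volume. By (4.3) and Fatou's lemma, $nP_n\{z\in O,\ u<s\}\to\infty$.

So, with probability tending to one, every orthant contains some $Z_i$ with $U_i<s$. The convex hull of these $Z_i$ contains $0$, because every non-zero linear form is negative throughout some open orthant. On this event, (4.1) gives $0\le T_n<s$. ∎

## 5 Illustrations

Take $p=q=1$, $\Psi=\{y\le\varphi(x)\}$ with $\varphi$ smooth, increasing and concave, and $d_0=(0,1)$. Then $\delta(x,y)=\varphi(x)-y$. With $A=(1,\varphi'(x_0))'$, we have $J=1$ and $H=-\varphi''(x_0)/2$.

First suppose that $H>0$ and Assumption 3.3 holds. Integrating $b$ out of (4.5) shows that $V$ has density $\frac34(1-v^2)$ on $(-1,1)$. Since $c=4\lambda/3$,

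$$E(Q)=-\tfrac45\,\Gamma\big(\tfrac83\big)\big(\tfrac34\big)^{2/3}\Big(\frac H{f(w_*)^2}\Big)^{1/3}\approx-0.9936\,\Big(\frac H{f(w_*)^2}\Big)^{1/3}.$$

This agrees with the asymptotic bias found by Gijbels et al. (1999).

The second example shows why the statement of SVW needs the curvature condition. Let $\varphi(x)=\int_0^x(2-\tanh s^3)\,ds$, and sample uniformly from $\Psi\cap[-1,1]^2$. The set $\Psi$ is strictly convex. Since $1<\varphi'<3$, the implicit function theorem shows that $\delta$ is smooth everywhere, for every admissible direction. But $H=0$ at $x_0=0$, so the limit there is zero by Theorem 4.1(ii).

The third example concerns the support. Keep the same $\varphi$ and take $x_0=1$, where $H>0$. Sample uniformly from

$$\{|x-1|\le1,\ \ \varphi(x)-(x-1)^4\le y\le\varphi(x)\}.$$

The density is constant and positive on its compact support, but the support pinches to a point at $w_*$. The estimation error is at least the smallest vertical distance from an observation to the tangent line at $w_*$. For small $s$, an observation is within $s$ of that line only if $|x-1|=O(\sqrt s)$, an event of probability $O(s^{5/2})$. The error is thus of order at least $n^{-2/5}$ in probability, and $T_n\to\infty$ in probability. Continuity of $f$ on its support alone is therefore not enough.

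## 6 Conclusions

Under Assumptions 3.1–3.3, the limit theorem of SVW for the variable-returns estimator holds exactly at the frontier points of non-zero Gaussian curvature. Its proof reduces to a bounded cap, the optimality condition of a linear program, and one integral. The limit law is explicit and depends on the model only through the dimension $r$ and the scale parameter $\lambda$. The constant-returns estimator, which SVW treat in a separate theorem, has not been considered here.

## References

Calka, P., T. Schreiber, and J. E. Yukich (2013), Brownian limits, local limits and variance asymptotics for convex hulls in the ball, *Annals of Probability* 41, 50–108.

Chambers, R. G., Y. Chung, and R. Färe (1998), Profit, directional distance functions, and Nerlovian efficiency, *Journal of Optimization Theory and Applications* 98, 351–364.

Charnes, A., W. W. Cooper, and E. Rhodes (1978), Measuring the efficiency of decision making units, *European Journal of Operational Research* 2, 429–444.

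Efron, B. (1965), The convex hull of a random set of points, *Biometrika* 52, 331–343.

Farrell, M. J. (1957), The measurement of productive efficiency, *Journal of the Royal Statistical Society A* 120, 253–281.

Gijbels, I., E. Mammen, B. U. Park, and L. Simar (1999), On estimation of monotone and concave frontier functions, *Journal of the American Statistical Association* 94, 220–228.

Gusakova, A., Z. Kabluchko, and C. Thäle (2022), The $\beta$-Delaunay tessellation: Description of the model and geometry of typical cells, *Advances in Applied Probability* 54, 1252–1290. Numbering as in arXiv:2005.13875.

Jeong, S.-O. (2004), Asymptotic distribution of DEA efficiency scores, *Journal of the Korean Statistical Society* 33, 449–458.

Jeong, S.-O. and B. U. Park (2006), Large sample approximation of the distribution for convex-hull estimators of boundaries, *Scandinavian Journal of Statistics* 33, 139–151.

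Kneip, A., L. Simar, and P. W. Wilson (2008), Asymptotics and consistent bootstraps for DEA estimators in nonparametric frontier models, *Econometric Theory* 24, 1663–1697.

Knight, K. (2001), Limiting distributions of linear programming estimators, *Extremes* 4, 87–103.

Koenker, R. and G. Bassett (1978), Regression quantiles, *Econometrica* 46, 33–50.

Rényi, A. and R. Sulanke (1963), Über die konvexe Hülle von $n$ zufällig gewählten Punkten, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 2, 75–84.

Scheffé, H. (1947), A useful convergence theorem for probability distributions, *Annals of Mathematical Statistics* 18, 434–438.

Simar, L., A. Vanhems, and P. W. Wilson (2011), Statistical inference for DEA estimators of directional distances, Technical Report 11037, IAP Statistics Network.

Smith, R. L. (1994), Nonregular regression, *Biometrika* 81, 173–183.
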